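# Integrality of Weighted Partitions into Rectangles, Boxes and Polyominoes

Claude

*Autonomous unpublished manuscript*

The weighted rectangles partitioning (WRP) problem asks for a maximum-weight partition of a set of pixels into rectangles. Deuker and Friedrich described the planar instances with a balanced matrix, a sufficient condition for an integral relaxation, and conjectured a similar description for perfect matrices. This conjecture is proved, and the integral instances are determined in every dimension. In fixed dimension, they are recognized from the pixel graph in linear time. The proof gives an integrality criterion for arbitrary connected tiles, such as polyominoes, provided that all single pixels and all dominoes are tiles. In the plane, every linear formulation of the integer hull is shown to have size at least exponential in the treewidth of the pixel graph.

**Keywords** Set Partitioning, Rectangles, Polyominoes, Perfect Matrix, Extended Formulation

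**Mathematics Subject Classification (2020)** 90C10, 90C57, 05C17, 05B50

## 1 Problem Description

A *problem field* of dimension $d$ is a finite set $B\subset\mathbb Z^d$ of $n$ *active* pixels. All other points of $\mathbb Z^d$ are *inactive*. The field is *planar* if $d=2$, and it is a $p\times q$ field if $B\subseteq\{1,\dots,p\}\times\{1,\dots,q\}$. The *pixel graph* $G$ has vertex set $B$ and joins pixels at distance one.

An *active rectangle* is a product of $d$ nonempty integer intervals that is contained in $B$. Sizes are stated up to the order of the axes, and omitted sides have length one. Rectangles of sizes $1\times2$, $1\times\ell$ and $2\times2$ are called *dominoes*, *bars* and *squares*.

**Definition 1** ([11] for $d=2$)**.** *Given a problem field and a real weight for each active rectangle, WRP asks for a partition of $B$ into active rectangles of maximum total weight.*

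We also consider partitions into more general shapes.

**Definition 2.** *A tile system consists of a finite graph $G$ with vertex set $B$ and a family $R$ of nonempty subsets of $B$, called tiles. Each tile induces a connected subgraph, and all single vertices and all edges of $G$ are tiles.*

We still call the vertices pixels. The active rectangles of a field form a tile system. So does every collection of polyominoes in a field that includes the single pixels and the dominoes.

### 1.1 Motivation

A field or tile system is *integral* if the linear relaxation of its set partitioning formulation has an integer optimum for every weight function. Deuker and Friedrich approach this property through balanced matrices. Their main result [11, Theorem 1] says that a planar field is unbalanced exactly when it contains (a) an active $2\times3$ rectangle, (b) two active squares with exactly one common pixel, or (c) a locked inactive pixel. Figure 1 shows the three cases.

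```
 # # #      # # .      # # #
 # # #      # # #      # . #
            . # #      # # #
  (a)        (b)        (c)
```

*Figure 1: Three unbalanced fields, with active pixels marked by #. Field (b) is nevertheless integral.*

Balancedness is only sufficient for integrality. In [11, Section 4], it is conjectured that the fields with a perfect matrix can also be described by pixel constellations, and polyominoes are proposed as an extension. We address both questions.

Our main result is that a field of any dimension is integral if and only if no active $1\times3$ or $2\times2$ rectangle has two opposite corners joined by a path outside the rectangle (Theorem 2). In the plane, the only obstructions are active $2\times3$ rectangles and inactive pixels surrounded by a cycle (Theorem 3). This proves the conjecture. Both results come from a characterization of all integral tile systems (Theorem 1). The gain over balancedness is large: only an exponentially small fraction of the integral $p\times p$ fields is balanced.

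We also ask how much can be gained by changing the formulation. For a planar field whose pixel graph has treewidth $k\ge1$, the smallest linear formulation of the integer hull has size between $2^{\Omega(k)}$ and $n^{O(k)}$, and both orders occur (Theorem 4 and Proposition 2).

### 1.2 Related Problems and Applications

The closest work is [11]. Earlier, Shearer [25] proved that the intersection graph of the *maximal* rectangles of a simply connected polyomino is perfect. WRP involves all active rectangles, whose intersection graph is already imperfect for a $2\times3$ field. Minimizing the number of rectangles in a planar partition takes polynomial time, see [12], but this concerns a single weight function. The worst-case integrality gap for rectangle packing is a separate question, see for instance [2].

Integral partitioning systems also occur in cooperative game theory, where they describe families of coalitions that guarantee a nonempty core [6, 19]. Two classical examples are the edges of a bipartite graph and the connected subsets of a forest [21]. These use the smallest and the largest family allowed by Definition 2. Theorem 1 covers every family between these extremes, on every graph.

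In general, perfection is characterized by the absence of odd holes and odd antiholes [9], and it can be tested in polynomial time [8]. For tile systems, we replace both kinds of obstruction by a parity condition on two tiles and one path. The necessity of our conditions follows from the standard clique and odd cycle inequalities [22]. The new part is their sufficiency.

Our lower bounds on formulations use faces that project onto correlation polytopes, as in [1, 13]. Passing a bit along a path of dominoes is a familiar device from hardness proofs for tilings [3]. The upper bound is the tree decomposition formulation of Kolman and Koutecký [20].

### 1.3 Structure of this Work

Section 2.1 gives the formulation and the results on perfect graphs that we need. Sections 2.2 and 2.3 characterize integral tile systems and integral fields, and Section 2.4 turns the characterizations into algorithms. Other formulations are studied in Section 2.5. Section 3 compares integrality with balancedness and total unimodularity, and Section 4 lists open questions.

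## 2 Solving WRP

### 2.1 IP Formulation

Let $A$ be the incidence matrix of a tile system, with rows indexed by pixels and columns by tiles. As in [11], we study the integer program

$$\max\Big\{\sum_{r\in R}w_rx_r \;:\; Ax=\mathbf 1,\ x\in\{0,1\}^R\Big\}.\tag{1}$$

Put $P=\{x\ge0: Ax=\mathbf 1\}$, and let $P_I$ be the convex hull of the integer points of $P$. Integrality means that $P=P_I$.

The matrix $A$ is *perfect* if $\{x\ge0:Ax\le\mathbf 1\}$ has only integer vertices. Since $P$ is a face of this polytope, perfection implies integrality. The matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. Totally unimodular $0/1$ matrices are balanced, and balanced matrices are perfect [4, 24].

The *conflict graph* has vertex set $R$ and joins intersecting tiles. An *odd hole* is an induced cycle of odd length at least five, and an *odd antihole* is an induced complement of such a cycle. We use two published results.

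- **Strong Perfect Graph Theorem [9].** A graph without odd holes and odd antiholes is perfect.
- **Clique description [10].** For a perfect graph, the polytope given by $x\ge0$ and $\sum_{r\in F}x_r\le1$ for all cliques $F$ has only integer vertices.

### 2.2 Integral Tile Systems

Paths have no repeated vertices, and the length of a path is its number of edges.

**Definition 3.** *A bypass of a tile $r$ is a path of positive even length with both ends in $r$ and all inner pixels outside $r$. An odd link of two intersecting tiles $r,r'$ is a path of odd length from $r\setminus r'$ to $r'\setminus r$ with all inner pixels outside $r\cup r'$.*

An odd link may be a single edge. A tile system has the *Helly property* if every family of pairwise intersecting tiles has a common pixel.

**Lemma 1.** *An integral tile system has the Helly property and has no odd link.*

*Proof.* Let $F$ be a family of tiles of size at least two such that each pixel lies in at most $t$ members. Put $x_r=1/t$ for $r\in F$, and use the single-pixel tiles to complete $x$ to a point of $P$. With weight one on $F$ and zero elsewhere, this point has value $|F|/t$. By integrality, $F$ has at least $|F|/t$ pairwise disjoint members.

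Suppose that $F$ is pairwise intersecting and has no common pixel. Then no member is a single pixel, and we can take $t=|F|-1$. This gives two disjoint members, a contradiction.

Suppose that $r,r'$ have an odd link with edges $e_1,\dots,e_\ell$. The tiles $r,e_1,\dots,e_\ell,r'$ are distinct and have size at least two, and we can take $t=2$. Cyclically consecutive tiles in this list intersect. As $\ell+2$ is odd, at most $(\ell+1)/2$ of them are pairwise disjoint, again a contradiction. □

**Lemma 2.** *If there is no odd link, then no tile has a bypass and $G$ is bipartite.*

*Proof.* If $v_0,\dots,v_\ell$ is a bypass of $r$, then $v_\ell,\dots,v_1$ is an odd link of $r$ and $\{v_0,v_1\}$. An odd cycle consists of an edge and a bypass of that edge. □

For the next three lemmas, assume that there is no odd link, and fix a proper coloring $\chi:B\to\{-1,1\}$ of $G$. Let $r$ be a tile and $C$ a component of $G-r$. The *gates* of $C$ are the pixels of $r$ with a neighbor in $C$. They have two properties.

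- Every tile that meets both $r$ and $C$ contains a gate, because the tile is connected.
- There is at most one gate of each color, because two gates of the same color would be joined by a bypass through $C$.

The following lemma compares gates that belong to different tiles.

**Lemma 3.** *Let $r,r'$ be intersecting tiles, and let $Y$ be a nonempty connected set disjoint from $r\cup r'$. Let $C$ and $C'$ be the components of $G-r$ and $G-r'$ containing $Y$. Suppose that a tile $s$ meets $Y$ and $r$ but not $r'$, and a tile $s'$ meets $Y$ and $r'$ but not $r$. Then some gate of $C$ in $s$ has the same color as some gate of $C'$ in $s'$.*

*Proof.* Let $U$ be the component of $G-(r\cup r')$ containing $Y$, so $U\subseteq C\cap C'$. The connected set $s$ meets $U$ but is not contained in it. Hence some $u\in s\setminus U$ has a neighbor in $U$. This pixel lies in $r\cup r'$, and therefore in $r\setminus r'$. In particular, it is a gate of $C$. Likewise, $s'$ contains a gate $u'\in r'\setminus r$ of $C'$ with a neighbor in $U$.

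There is a path from $u$ to $u'$ with all inner pixels in $U$. It is not an odd link, so its length is even and $\chi(u)=\chi(u')$. □

**Lemma 4.** *If there is no odd link, then the conflict graph has no odd hole.*

*Proof.* Let $r_0,\dots,r_{h-1}$ be an odd hole, with indices modulo $h\ge5$. The union of $r_{i+2},\dots,r_{i+h-2}$ is connected and disjoint from $r_i$. Let $C_i$ be the component of $G-r_i$ containing it. The disjoint tiles $r_{i-1}$ and $r_{i+1}$ both meet $r_i$ and $C_i$. Thus $C_i$ has exactly two gates, $a_i\in r_{i-1}$ and $b_i\in r_{i+1}$, and $\chi(b_i)=-\chi(a_i)$.

Apply Lemma 3 with

$$r=r_i,\quad r'=r_{i+1},\quad s=r_{i-1},\quad s'=r_{i+2},\quad Y=r_{i+3}\cup\dots\cup r_{i+h-2}.$$

The two components are $C_i$ and $C_{i+1}$, so $\chi(a_i)=\chi(b_{i+1})=-\chi(a_{i+1})$. Using this identity $h$ times gives $\chi(a_0)=-\chi(a_0)$, a contradiction. □

**Lemma 5.** *If there is no odd link, then the conflict graph has no odd antihole.*

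*Proof.* Let $r_0,\dots,r_{h-1}$ be an odd antihole, indexed modulo $h\ge5$ so that $r_i\cap r_j=\emptyset$ exactly when $j=i\pm1$. The tiles $r_{i-1}$ and $r_{i+1}$ intersect, so they lie in one component $C_i$ of $G-r_i$.

For $2\le j\le h-2$, the tile $r_{i+j}$ meets $r_i$ and at least one of $r_{i-1},r_{i+1}$. Hence it contains a gate of $C_i$. Consecutive tiles in this list are disjoint. It follows that $C_i$ has exactly two gates, that each of these tiles contains exactly one of them, and that the gates alternate along the list. Write $a_i$ for the gate belonging to even $j$ and $b_i$ for the gate belonging to odd $j$. Again $\chi(b_i)=-\chi(a_i)$.

Apply Lemma 3 with

$$r=r_i,\quad r'=r_{i+2},\quad s=r_{i+3},\quad s'=r_{i-1},\quad Y=r_{i+1}.$$

The two components are $C_i$ and $C_{i+2}$. The gate of $C_i$ in $s$ is $b_i$. Since $s'=r_{(i+2)+(h-3)}$ and $h-3$ is even, the gate of $C_{i+2}$ in $s'$ is $a_{i+2}$. Therefore $\chi(a_{i+2})=-\chi(a_i)$. Using this identity $h$ times gives a contradiction. □

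**Theorem 1.** *For every tile system, the following are equivalent.*

1. *The system is integral.*
2. *The matrix $A$ is perfect.*
3. *The system has the Helly property, and no two intersecting tiles have an odd link.*

*Proof.* We noted that 2 implies 1, and 1 implies 3 by Lemma 1. Assume 3. The conflict graph is perfect by Lemmas 4 and 5 and the Strong Perfect Graph Theorem. The tiles containing a given pixel form a clique, and by the Helly property every clique is contained in one of this form. Hence $\{x\ge0:Ax\le\mathbf 1\}$ is the polytope given by the clique inequalities, which has only integer vertices. □

### 2.3 Integral WRP Instances

Rectangles have the Helly property, since intervals have it in each coordinate. It remains to simplify the condition on odd links. Call an active rectangle *small* if it has size $1\times3$ or $2\times2$. The pixel graph is bipartite, so a bypass of a small rectangle joins opposite corners. For a $1\times3$ rectangle, these are its two end pixels.

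By a *block* we mean a maximal 2-connected subgraph of $G$, identified with its vertex set. Every cycle lies in a block, and a path between two pixels of a block stays in that block.

**Lemma 6.** *Suppose that no small rectangle has a bypass. If an active rectangle $r$ has at least two pixels in a block $K$, then $r\cap K$ is a domino or a square.*

*Proof.* If $r$ is a bar, then $r\cap K$ is a bar. Otherwise $r$ induces a 2-connected graph, so $r\subseteq K$. In both cases, $r\cap K$ is a rectangle.

The block contains no $1\times3$ rectangle, since a path between its ends that avoids its middle would be a bypass. Nor is there an active $2\times2\times2$ rectangle. In local coordinates, the path $100,101,001,011,010$ would be a bypass of the square with last coordinate zero. Only dominoes and squares remain. □

**Lemma 7.** *If no small rectangle has a bypass, then no two intersecting active rectangles have an odd link.*

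*Proof.* First, no active rectangle $r$ has a bypass. Such a path, together with a path inside $r$, would form a cycle in some block $K$. It would then be a bypass of $r\cap K$. Its ends have the same color, so $r\cap K$ would be a square by Lemma 6, contrary to the assumption.

Now let $L$ be an odd link from $u\in r\setminus r'$ to $u'\in r'\setminus r$. The union of the graphs induced by $r$ and by $r'$ contains a path from $u$ to $u'$, and this path passes through $r\cap r'$. Together with $L$, it forms a cycle in a block $K$. Then $r\cap K$ and $r'\cap K$ intersect and have $L$ as an odd link. By Lemma 6, we may therefore assume that each of $r,r'$ is a domino or a square.

Extend $L$ by a shortest path in $r'$ from $u'$ to $r\cap r'$. The extension has length one or two. Length one would produce a bypass of $r$. Thus $r'$ is a square, and $r\cap r'$ consists of the single corner $v$ opposite to $u'$. By symmetry, $r$ is a square in which $v$ is opposite to $u$. So $u$, $v$ and $u'$ have the same color, although $L$ is odd. □

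**Theorem 2.** *For a problem field of any dimension, the following are equivalent.*

1. *The field is integral.*
2. *The matrix $A$ is perfect.*
3. *No active $1\times3$ or $2\times2$ rectangle has a bypass.*

*Proof.* By Lemmas 2 and 7, condition 3 holds exactly when there is no odd link. Since the Helly property holds, Theorem 1 applies. □

In the plane, Theorem 2 can be stated in terms of pixel constellations. Draw $G$ with straight edges, and call an inactive pixel *enclosed* if it lies in the interior of a cycle. We use this notion in place of the locked pixels of [11].

**Theorem 3.** *For a planar problem field, the following are equivalent.*

1. *The field is not integral, or equivalently, $A$ is not perfect.*
2. *The pixel graph has a cycle of length at least six.*
3. *Some block contains a $1\times3$ rectangle.*
4. *There is an active $2\times3$ or $3\times2$ rectangle, or an enclosed inactive pixel.*

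*Proof.* Assume 1. By Theorem 2, a small rectangle has a bypass. All common neighbors of its ends lie in the rectangle, so the bypass has length at least four. Adding two edges of the rectangle gives 2.

Assume 2, and let $Z$ be such a cycle. If $Z$ passes straight through a pixel, then 3 holds. Otherwise $Z$ turns at every pixel. Take an edge $ab$ of $Z$ in its top row. From $a$ and $b$, the cycle continues down to pixels $a'$ and $b'$. Its other edge at $a'$ is horizontal, and it is not $a'b'$ because $Z$ has length at least six. Call it $a'a''$. Then $a'',a',b'$ form a $1\times3$ rectangle in the block containing $Z$, which gives 3.

A $1\times3$ rectangle in a block has a bypass, so 3 implies 1.

An active $2\times3$ rectangle contains a cycle of length six, and a cycle of length four encloses no pixel. Thus 4 implies 2. Conversely, the interior of a cycle of length at least six is connected and comprises at least two unit cells of the lattice. So two of these cells share a side. Their six corners lie on or inside the cycle. Either all six are active, or one is an enclosed inactive pixel. □

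Long cycles are not an obstruction in higher dimensions. Take any field contained in

$$\{b\in\mathbb Z^3: b_1+b_2+b_3\in\{0,1\}\}.\tag{2}$$

The coordinate sum takes three values on a small rectangle. Hence the field has no small rectangle and is integral. Yet its pixel graph can be any finite induced subgraph of the hexagonal lattice.

### 2.4 Complexity of the Integrality Test

**Proposition 1.** *For fixed $d$, integrality of a field can be decided in $O(n)$ time from the adjacency lists of $G$, with edges labeled by their directions. For a $p\times q$ field given as a binary array, the time is $O(pq)$.*

*Proof.* Compute the blocks by depth-first search. A $1\times3$ rectangle has a bypass exactly when its two edges belong to one block. By Theorem 3, this test suffices in the plane.

For $d\ge3$, we must also test the $O(n)$ squares. We compute the triconnected components of each block in linear time [16, 17]. They are obtained by splitting at separation pairs, inserting a virtual edge in both parts, until only bonds, cycles and 3-connected graphs remain. Adjacent bonds and adjacent cycles are then merged, and the result is unique. We claim that a square $Q$ in a block $K$ has no bypass exactly when it is the vertex set of one of these cycles. Note that any bypass of $Q$ lies in $K$.

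Suppose that $Q$ has no bypass. Each component of $K-Q$ has at least two neighbors in $Q$ and at most one of each color. So it is attached to exactly one side of $Q$. At each side with attached components, split off these components together with the side, and then split them from the side. This leaves the cycle $Q$ adjacent only to bonds, so it is never merged.

Conversely, suppose that $Q$ is the vertex set of a cycle of the decomposition. Every path in $K$ with ends in $Q$ and no inner pixel in $Q$ then joins consecutive vertices of that cycle. The four sides of $Q$ are such paths, so they account for all consecutive pairs. Hence there is no bypass.

It remains to mark the squares that occur as cycles of the decomposition and to check that all squares are marked. □

The exact planar test thus has the same $O(pq)$ running time as the balancedness test of [11].

Theorem 1 also gives a polynomial test for explicitly listed tile systems. After checking that $G$ is bipartite, one detects the odd links of a pair $r,r'$ by inspecting the edges from $r\setminus r'$ to $r'\setminus r$ and the neighbors of each component of $G-(r\cup r')$. The Helly property holds exactly when, for any three pixels, the tiles containing at least two of them have a common pixel [5].

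### 2.5 Formulations for Non-Integral Instances

If $P\ne P_I$, one may add inequalities, as in [11, Section 2.4], or additional variables. The *extension complexity* $\operatorname{xc}(P_I)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P_I$. Equations are not counted. Passing to a face or an affine image does not increase this number.

**Theorem 4.** *There is a constant $c>0$ with the following property. If the pixel graph of a planar field has treewidth $k\ge1$, and each pixel lies in at most $D$ active rectangles, then*

$$2^{ck}\le\operatorname{xc}(P_I)\le nD^{k+1}.$$

*In particular, $\operatorname{xc}(P_I)\le n^{2k+3}$.*

For a graph $H$, the *correlation polytope* $\operatorname{COR}(H)$ is the convex hull of the vectors $\big((y_v)_{v\in V(H)},(y_uy_v)_{uv\in E(H)}\big)$ with $y\in\{0,1\}^{V(H)}$. We use three known facts.

- For planar $H$ of treewidth $t$, we have $\operatorname{xc}(\operatorname{COR}(H))\ge2^{\Omega(t)}$ [1, Theorem 6].
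- For the complete graph $K_h$, we have $\operatorname{xc}(\operatorname{COR}(K_h))\ge1.5^h$ [18].
- A planar graph of treewidth $k$ has a square grid minor of side $\Omega(k)$ [23].

**Lemma 8.** *Let $H$ be a graph with all degrees two or three, and let the pixel graph of a planar field contain a subdivision $S$ of $H$. Suppose that the path representing each edge $e=uv$ passes straight through an inner pixel $z_e$ whose distance along the path from both $u$ and $v$ is at least two. Then a face of $P_I$ projects onto $\operatorname{COR}(H)$.*

*Proof.* Deleting $V(H)$ and all $z_e$ from $S$ leaves nonempty paths, which we call *wires*. There is one wire between $v$ and $z_e$ for each end $v$ of each edge $e$.

For $v\in V(H)$, define two rectangles $r_v^0,r_v^1$. If $v$ has degree two, they are its two edges in $S$. If it has degree three, two of its edges in $S$ are collinear. We then take the $1\times3$ rectangle formed by these edges and the domino formed by the third. In both cases, each neighbor of $v$ in $S$ lies in exactly one of $r_v^0,r_v^1$.

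Consider the face on which all variables vanish except those of the following rectangles:

- the rectangles $r_v^0,r_v^1$;
- the edges of the wires;
- for each $e$, the four bars consisting of $z_e$ and a subset of its two neighbors in $S$;
- the single pixels outside $S$.

A partition in this face uses exactly one rectangle $r_v^{y_v}$ at each $v$. The bit $y_v$ determines whether that rectangle covers the first pixel of a given wire at $v$. The remaining pixels of the wire must be paired consecutively, starting from that end. The bar at $z_e$ must cover the last pixel exactly when their number is odd. Changing $y_v$ changes this parity.

Thus every $y\in\{0,1\}^{V(H)}$ extends to exactly one partition in the face. Moreover, for $e=uv$, the four bars at $z_e$ correspond to the four values of $(y_u,y_v)$. Projecting onto the variables of the rectangles $r_v^1$ and of the bars corresponding to $(1,1)$ gives $\operatorname{COR}(H)$. □

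*Proof of Theorem 4.* We start with the lower bound. Since $k\ge1$, the polytope $P_I$ is not a point, so $\operatorname{xc}(P_I)\ge2$. By decreasing $c$, we may assume that $k$ is large.

The $t\times t$ grid contains a wall $H$ with all degrees two or three and treewidth $\Omega(t)$. Form $H'$ by replacing each edge $uv$ with four new vertices $a,b,z,z'$ and the edges

$$ua,\quad az,\quad az',\quad zz',\quad zb,\quad z'b,\quad bv.$$

The graph $H'$ is a minor of a grid of side $O(t)$: magnify the original grid by a constant factor and place each of these planar gadgets around the middle of its edge. Hence $H'$ is a minor of $G$ for some $t=\Omega(k)$. Since $H'$ has maximum degree three, $G$ contains a subdivision of $H'$.

In this subdivision, two of the three edges at the pixel representing $z$ are collinear. The routes

$$u,a,z,b,v,\qquad u,a,z,z',b,v,\qquad u,a,z',z,b,v$$

use all three pairs of edges at $z$. In each gadget, keep the route that uses the collinear pair. The result is a subdivision of $H$ as in Lemma 8. Therefore $\operatorname{xc}(P_I)\ge\operatorname{xc}(\operatorname{COR}(H))\ge2^{\Omega(k)}$.

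For the upper bound, we follow [20]. Label each pixel by an active rectangle containing it. For every edge of $G$, require equal labels whenever the label of one end contains the other end. Since rectangles are connected, the labelings satisfying these conditions correspond exactly to the partitions.

Take a tree decomposition of width $k$ with at most $n$ bags. Introduce a nonnegative variable for each labeling of a bag that satisfies the conditions within the bag. Require that the variables of each bag sum to one and that adjacent bags have equal marginals on their intersection. This system has at most $nD^{k+1}$ inequalities.

Every distribution on partitions gives a solution. Conversely, given a solution, label the root bag at random and then label each further bag conditionally on its intersection with its parent. This produces a random partition with the prescribed marginals. The probability that a fixed pixel of $r$ has label $r$ is linear in the variables. Taking it as $x_r$ maps the solution set onto $P_I$.

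Finally, a rectangle is determined by two opposite corners, so we can take $D\le n^2$. □

If the active rectangles have bounded side lengths, then $D$ is bounded. A family of such planar fields therefore has formulations of polynomial size exactly when $k=O(\log n)$. For unbounded side lengths, the order $n^{O(k)}$ cannot be improved.

**Proposition 2.** *Let $p\ge2$, $m\ge1$ and $q=p^24^m$. The fully active $p\times q$ field satisfies $\operatorname{xc}(P_I)\ge1.5^{mp}$. If $2^m\ge p$, this is at least $n^{k/10}$, where $k=p$ is the treewidth.*

*Proof.* Place one token in each row. Fix a sequence of $\binom p2$ swaps of adjacent rows that reverses the tokens, so that every two tokens are swapped once. From left to right, assign $4^m$ even-numbered columns to each swap, and label them by the pairs $(\alpha,\beta)$ of words in $\{0,1\}^m$. The last column used is $p(p-1)4^m<q$.

For a swap of rows $i,i+1$, allow the vertical domino in these rows in each of its columns. The domino labeled $(\alpha,\beta)$ *reads* $\alpha$ and *writes* $\beta$ in row $i$. It reads $\beta$ and writes $\alpha$ in row $i+1$. In each row, also allow the horizontal bars that fill one of the following gaps:

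- between the left border and a domino of the first swap involving the row;
- between dominoes of two successive swaps involving the row, if in this row the second reads what the first writes;
- between a domino of the last such swap and the right border.

Set all other variables to zero. The horizontal bars start in odd columns, and the vertical dominoes lie in even columns. Hence, in a partition belonging to this face, each row alternates between the two kinds and meets exactly one domino from each of its swaps. The conditions on the bars say that each token keeps its word. So these partitions correspond to the assignments of words to the $p$ tokens.

The domino chosen for a swap determines the words of both tokens involved. Thus each of the $mp$ bits, and each product of two of them, is a sum of domino variables. The face therefore maps linearly onto $\operatorname{COR}(K_{mp})$, which proves the first claim. If $2^m\ge p$, then $n=p^34^m\le2^{5m}$, and $1.5^{mp}\ge2^{mp/2}\ge n^{p/10}$. □

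The lower bound of Theorem 4 fails in dimension three, because the integral fields in (2) have unbounded treewidth of order $\sqrt n$.

## 3 Comparison of the Integrality Criteria

Total unimodularity and balancedness are the two sufficient conditions compared in [11]. For WRP, they turn out to be the same.

**Proposition 3.** *In every dimension, the matrix $A$ of a problem field is balanced if and only if it is totally unimodular.*

*Proof.* Let $A$ be balanced. Then the field is integral. By Theorem 2 and Lemma 6, every active rectangle is a bar or a square. By the criterion of Ghouila-Houri [14], it suffices to assign signs to any given $X\subseteq B$ so that the signed sum over $r\cap X$ lies in $\{-1,0,1\}$ for all $r\in R$.

Join distinct $a,b\in X$ whenever $r\cap X=\{a,b\}$ for some active rectangle $r$. An odd cycle in this graph would give a submatrix forbidden by balancedness. Hence the graph has a proper coloring by signs. Along a bar, successive pixels of $X$ are joined, so their signs alternate. If a square contains exactly two pixels of $X$, they are joined. If it contains three, two of them form a domino. If it contains four, they form two dominoes. In every case, the sum has absolute value at most one. □

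Table 1 of [11] lists fewer totally unimodular instances than balanced ones. By Proposition 3, completed tests on the matrix $A$ must give equal counts. We have not examined the implementation behind that table.

Integrality, in contrast, is much more common than balancedness.

**Proposition 4.** *Among the integral $p\times q$ fields, the fraction that is balanced is at most $(1-2^{-25})^{\lfloor p/5\rfloor\lfloor q/5\rfloor}$.*

*Proof.* Fix $\lfloor p/5\rfloor\lfloor q/5\rfloor$ disjoint $5\times5$ windows. Call a window *marked* if its central $3\times3$ part is Figure 1(b) and its other pixels are inactive. A field with a marked window is unbalanced [11, Lemma 3].

Overwriting a window with the marked pattern creates no cycle of length at least six. By Theorem 3, it preserves integrality. Hence, in a uniformly random integral field, a window is marked with probability at least $2^{-25}$, conditionally on any possible content outside it. Applying this to the windows in turn bounds the probability that none is marked. □

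## 4 Conclusion and Possible Extensions

We have determined when Formulation (1) is integral, for rectangles in every dimension and for all families of connected tiles that include the single pixels and the dominoes. For planar WRP, treewidth also gives upper and lower bounds on the size of any exact linear formulation.

Three questions remain open here. First, our weights may depend on the position of a rectangle, and weights that depend only on its size may make the relaxation exact on more fields. Second, Theorem 1 does not apply when some dominoes are forbidden. Third, the fields in (2) show that treewidth does not govern the size of formulations in dimension three, and it would be useful to find a parameter that does. The gates of Section 2.2 may also lead to a combinatorial algorithm for integral tile systems, in the spirit of decomposition methods for balanced matrices [7] and for special classes of perfect graphs [15].

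## References

[1] Aboulker, P., Fiorini, S., Huynh, T., Macchia, M., Seif, J.: Extension complexity of the correlation polytope. Operations Research Letters **47** (2019). arXiv:1806.00541

[2] Ajwani, D., Gajjala, R., Raman, R., Ray, S.: Counterexamples to Wegner's conjecture for rectangles. arXiv:2606.17854 (2026)

[3] Beauquier, D., Nivat, M., Rémila, E., Robson, M.: Tiling figures of the plane with two bars. Computational Geometry **5**, 1–25 (1995)

[4] Berge, C.: Balanced matrices. Mathematical Programming **2**, 19–31 (1972)

[5] Berge, C., Duchet, P.: A generalization of Gilmore's theorem. In: Recent Advances in Graph Theory, pp. 49–55. Academia, Prague (1975)

[6] Boros, E., Gurvich, V., Vasin, A.: Stable families of coalitions and normal hypergraphs. Mathematical Social Sciences **34**, 107–123 (1997)

[7] Conforti, M., Cornuéjols, G., Rao, M.R.: Decomposition of balanced matrices. Journal of Combinatorial Theory, Series B **77**, 292–406 (1999)

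[8] Chudnovsky, M., Cornuéjols, G., Liu, X., Seymour, P., Vušković, K.: Recognizing Berge graphs. Combinatorica **25**, 143–186 (2005)

[9] Chudnovsky, M., Robertson, N., Seymour, P., Thomas, R.: The strong perfect graph theorem. Annals of Mathematics **164**, 51–229 (2006)

[10] Chvátal, V.: On certain polytopes associated with graphs. Journal of Combinatorial Theory, Series B **18**, 138–154 (1975)

[11] Deuker, P., Friedrich, U.: Recognizing integrality of weighted rectangles partitions. Optimization Online, version of November 25, 2024

[12] Eppstein, D.: Graph-theoretic solutions to computational geometry problems. arXiv:0908.3916 (2009)

[13] Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM **62**(2), Article 17 (2015)

[14] Ghouila-Houri, A.: Caractérisation des matrices totalement unimodulaires. Comptes Rendus de l'Académie des Sciences **254**, 1192–1194 (1962)

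[15] Golumbic, M.C.: Algorithmic Graph Theory and Perfect Graphs. Academic Press, New York (1980)

[16] Gutwenger, C., Mutzel, P.: A linear time implementation of SPQR-trees. In: Graph Drawing 2000, LNCS 1984, pp. 77–90. Springer (2001)

[17] Hopcroft, J.E., Tarjan, R.E.: Dividing a graph into triconnected components. SIAM Journal on Computing **2**, 135–158 (1973)

[18] Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete & Computational Geometry **53**, 397–401 (2015)

[19] Kaneko, M., Wooders, M.H.: Cores of partitioning games. Mathematical Social Sciences **3**, 313–327 (1982)

[20] Kolman, P., Koutecký, M.: Extended formulation for CSP that is compact for instances of bounded treewidth. Electronic Journal of Combinatorics **22**(4), P4.30 (2015)

[21] Le Breton, M., Owen, G., Weber, S.: Strongly balanced cooperative games. International Journal of Game Theory **20**, 419–427 (1992)

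[22] Padberg, M.W.: On the facial structure of set packing polyhedra. Mathematical Programming **5**, 199–215 (1973)

[23] Robertson, N., Seymour, P., Thomas, R.: Quickly excluding a planar graph. Journal of Combinatorial Theory, Series B **62**, 323–348 (1994)

[24] Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)

[25] Shearer, J.B.: A class of perfect graphs. SIAM Journal on Algebraic and Discrete Methods **3**, 281–284 (1982)
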